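# Nash Equilibrium Seeking in n-Cluster Games with Untrusted Zero-Order Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Nash equilibrium seeking in n-cluster games whose agents may lie about the costs they experience. We show that lying can be reduced to abstaining, provided that the exploration signal is private and the cost readings carry Gaussian noise of a known level $\sigma>0$, however small. The proposed gradient play uses one-bit reports and no payments. For strongly convex local costs and weakly coupled clusters, with at least one honest agent in each cluster, it converges with high probability to an equilibrium of the true costs in which honest agents have weight one and liars have weights in $[0,1]$. In a single cluster, a lone liar can therefore neither lower her own cost nor raise the total cost of the others. Accuracy $\varepsilon$ takes $O(\varepsilon^{-2}+\sigma^2\varepsilon^{-4})$ rounds, up to an iterated logarithm, and both terms are necessary. A second version covers strongly monotone games with a small share of liars. For $\sigma=0$, no procedure has these properties.

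## I. Introduction

In an n-cluster game, each cluster minimizes the average of its members' local costs, which also depend on the actions of rival clusters. The case $n=1$ is cooperative multi-agent optimization. Procedures that use only cost values were developed in [8], [16]. Tatarenko [15] gave a fully distributed one, in which agents perturb their actions independently and share scalar cost differences. The complexity stated there for exact cost values is $O(\varepsilon^{-2}\ln\frac1\varepsilon)$, where $\varepsilon$ is the root-mean-square error. For finite action sets, one-bit messages suffice to maximize welfare [4], [7].

These works take the reports at face value. However, a selfish agent gains by inflating her costs, and a compromised sensor may report anything. The known theory is mostly negative. A single adversary can steer any exact distributed optimization method by imitating another cost function [12]. Resilient methods therefore give up exactness or assume redundancy among the costs [1], [11]. Without payments, strategy-proof choice under convex preferences in two or more dimensions is dictatorial [18]. The usual remedies need payments [13], a known prior [2], or a population large enough to make each report negligible [6].

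The information structure of [15] suggests another remedy. An agent reports on a perturbation that she knows only through her own cost. To bias a gradient estimate she must correlate her report with that perturbation, and noise limits her ability to do so. Our contribution is as follows.

- We construct a gradient estimate that no reporting strategy can enlarge, rotate or reverse (Lemmas 1 and 2). This holds even for agents who know every cost function and the entire past.
- We obtain a payment-free algorithm that finds the exact equilibrium under honest reports and tolerates a dishonest majority (Theorem 1). Moving a cluster away from its best response strictly hurts one of its liars (Corollary 1). Theorem 2 treats strongly monotone games, as in [15], with possibly nonconvex local costs.
- We prove matching lower bounds and show that noise and privacy are both needed (Theorems 3 and 4). In particular, the order $\varepsilon^{-2}$ from [15] is the exact price of distrust at small noise.

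Several ingredients have precedents. Sincere noisy votes lead to utilitarian outcomes in probabilistic voting [5]. Isotropic one-bit measurements determine a direction under an unknown nonlinearity [9]. A receiver's private information can discipline a sender [17], and private excitation exposes malicious sensors when the plant is known [10]. Conversely, leaked exploration permits deception in bandit games [14]. To our knowledge, the guarantees below for unknown costs and arbitrary adaptive reports are new.

**Notations.** We write $[N]=\{1,\dots,N\}$. The Euclidean norm is $\|\cdot\|$, and $\mathcal P_Y$ is the projection onto $Y$. For a vector with blocks $x_1,\dots,x_n$, let $\|x\|_b=\max_i\|x_i\|$. Finally, $\operatorname{erf}(s)=\frac2{\sqrt\pi}\int_0^s\exp(-t^2)\,dt$.

## II. Nash Equilibrium Seeking Problem

The agents $l\in[N]$ form clusters $C_1,\dots,C_n$ of sizes $n_i\ge2$, and $d=\max_i n_i$. The action $x^l$ lies in a compact interval. We choose units so that every interval has length at least 2. The joint actions are $x_i\in\Omega_i$ and $x\in\Omega$, and we fix $R\ge\max\{4,\operatorname{diam}\Omega\}$.

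Agent $l$ has a continuous cost $J^l:\Omega\to\mathbb R$, and cluster $i$ minimizes $J_i=\frac1{n_i}\sum_{l\in C_i}J^l$ over $x_i$. For $l\in C_i$, let $g^l$ be the gradient of $J^l$ with respect to $x_i$.

**Assumption 1.** *Each $g^l$, $l\in C_i$, exists, has norm at most $G$, and is $L$-Lipschitz in $x_i$.*

We impose one of the next two conditions. In both cases $\kappa=L/\nu\ge1$.

**Assumption 2.** *Each $J^l$, $l\in C_i$, is $\nu$-strongly convex in $x_i$. For some $\lambda<\nu$, we have $\|g^l(x)-g^l(y)\|\le\lambda\|x-y\|_b$ whenever $x_i=y_i$.*

For $n=1$ the second part is empty and $\lambda=0$.

**Assumption 3.** *The pseudo-gradient $F=(\nabla_1J_1,\dots,\nabla_nJ_n)$ is $\nu$-strongly monotone. The map $F$ and all $g^l$ are $L$-Lipschitz on $\Omega$.*

We separate acting from reporting, as is usual in mechanism design and in models of sensor attacks. Each action is set by a *controller*, which follows the algorithm. It knows its own interval and the constants of the problem, but observes no costs. The controllers share a clock. Within a cluster they can relay reports and compute sums of scalars, for example along a spanning tree. We measure time in rounds of play.

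When $x$ is played, *agent* $l$ receives the reading $J^l(x)+\sigma Z$. The variables $Z$ are standard normal and independent across agents and rounds, and $\sigma>0$ is known.

Rounds are grouped into *trials*. In a trial, one cluster plays $y_i+\delta\xi$ and then $y_i-\delta\xi$ for a random direction $\xi$, while the others hold their actions. Each of its agents then casts a vote in $[-1,1]$. An *honest* agent votes the sign of her first reading minus her second. All other agents are called *liars*. Their identities are unknown, and each cluster has at least one honest member.

**Assumption 4.** *A liar's vote is an arbitrary randomized function of her own two readings, of all cost functions, and of everything that happened before the trial. Her randomization is independent of the current direction and noise.*

Thus liars may know $y$, all past directions, and each other's plans. Before voting, they see neither the current $\xi$ nor the current readings and votes of others.

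For a weight vector $w$, let $\Gamma_w$ be the game with local costs $w_lJ^l$, and let $x^w$ be its Nash equilibrium. The proofs below show that $x^w$ exists and is unique in the cases we use. Unit weights give the true equilibrium $x^*$. Define
$$\mathcal E=\{x^w:\ w\in[0,1]^N,\ w_l=1\text{ for all honest }l\}.$$
Without liars, $\mathcal E=\{x^*\}$. Our goal is to approach $\mathcal E$ whatever the liars do.

## III. Zero-Order Gradient Play with Untrusted Reports

### A. Algorithm Discussion

Let Assumption 2 hold, fix a failure probability $p\in(0,1)$, and set
$$\gamma=\frac{\nu-\lambda}L,\quad \rho=1-\frac\gamma2,\quad r_k=R\rho^k,\quad \eta_k=(\nu-\lambda)\rho^k,\quad \beta_k=\frac p{8N^3(k+1)^2}.$$
Note that $\eta_k\le\min\{\nu,L\gamma r_k/4\}$.

The *outer loop* keeps a state $\mu(k)\in\Omega$ and sets $A_i$ of active agents, initially $A_i=C_i$. Stage $k=0,1,\dots$ has three steps.

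1. The clusters take turns running the inner loop with parameters $\eta_k,\beta_k$, while the others play their states. This gives estimates $\hat g^l(k)$ and *proposals* $z^l(k)=\mu_i(k)-\hat g^l(k)/L$ for $l\in A_i$.
2. If $k\ge1$, every active agent with
$$\|z^l(k)-z^l(k-1)\|>r_k\tag{1}$$
is *expelled*: her votes are ignored from then on, although her controller continues to work. If anyone is expelled, all clusters keep their states and restart from $k=0$.
3. Otherwise the stage is *completed* by the update
$$\mu_i(k+1)=\mathcal P_{\Omega_i}\Big\{\frac1{|A_i|}\sum_{l\in A_i}z^l(k)\Big\}.\tag{2}$$

A cluster with no active agents keeps its state. The restart signal is the only message between clusters, and it is sent at most $N$ times.

The *inner loop* consists of polls. Let $\xi$ be uniform on the unit sphere of $\mathbb R^{n_i}$. The controllers generate it by normalizing private Gaussian samples. Put
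$$\Lambda(z)=\mathbb E\{\operatorname{erf}(\langle z,\xi\rangle)\,\xi\},\qquad\|z\|\le1.$$
By isotropy, $\Lambda(z)$ is a multiple of $z$ whose length depends only on $\|z\|$. The Jacobian satisfies
$$D\Lambda(z)=\tfrac2{\sqrt\pi}\,\mathbb E\{\exp(-\langle z,\xi\rangle^2)\,\xi\xi^T\}\succeq\tfrac1{3d}I.$$
Hence $\Lambda$ maps the unit ball onto a ball $\mathbb B$ and has a $3d$-Lipschitz inverse.

A *poll* at $y$ with accuracy $\zeta$ runs $m$ trials with independent directions $\xi_t$, where
$$\delta=\min\Big\{\frac\sigma G,\frac\zeta{6dL}\Big\},\qquad m=\Big\lceil\frac{72d^3\sigma^2}{\zeta^2\delta^2}\ln\frac{2d^2}\beta\Big\rceil.\tag{3}$$
From the votes $U_t^l$ it forms
$$S^l=\frac1m\sum_{t=1}^mU_t^l\,\xi_t,\qquad a^l=\frac\sigma\delta\,\Lambda^{-1}(\mathcal P_{\mathbb B}S^l).$$
Each controller needs only its own coordinate of $S^l$ and the scalar $\|S^l\|$.

Given $\eta\le\nu$, put $\zeta=\eta/(25\kappa\sqrt d)$ and $h=6\zeta/\nu$. Then $h+\delta\le7\zeta/\nu<1$. Obtain $y$ from $\mu$ by projecting each coordinate of cluster $i$ onto its interval shortened by $h+\delta$ at both ends. The cluster polls at $y$ and then applies the following *curvature test* to each agent $l$.

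- If $\|a^l\|<17\kappa\zeta$, set $\hat g^l=0$.
- Otherwise choose a unit vector $v\in\mathbb R^{n_i}$ orthogonal to $a^l$. Poll at $(y_i+hv,y_{-i})$, and let $b^l$ be the result for agent $l$. Set $\hat g^l=a^l$ if
$$\|b^l-a^l\|\le8\kappa\zeta\quad\text{and}\quad\langle b^l,v\rangle\ge4\zeta,\tag{4}$$
and set $\hat g^l=0$ otherwise.

Every cluster is allotted the time of $d+1$ polls per stage. All played actions are feasible and lie within distance $2\sqrt d(h+\delta)\le\eta/L$ of $\mu$.

### B. Gradient Estimations

We first show that votes can neither rotate nor enlarge a gradient.

**Lemma 1.** *Let Assumptions 1 and 4 hold. Conditionally on the history before a poll at $y$, the following has probability at least $1-\beta$. For every $l\in C_i$ there is $w\in[-1,1]$, equal to 1 if $l$ is honest, such that $\|a^l-w\,g^l(y)\|\le\zeta$.*

*Proof.* Fix $l$, and write $g=g^l(y)$ and $z=\delta g/\sigma$. By (3), $\|z\|\le1$. Condition on the history before a trial and on the agent's randomization. Her vote is then a function $\phi:\mathbb R^2\to[-1,1]$ of her readings. For $s\in\mathbb R^2$, let
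$$\psi(s)=\mathbb E\,\phi\big(J^l(y)+s_1+\sigma Z_1,\ J^l(y)+s_2+\sigma Z_2\big).$$
The total variation distance between $\mathcal N(s,\sigma^2I)$ and $\mathcal N(s',\sigma^2I)$ is $\operatorname{erf}(\|s-s'\|/(2\sqrt2\sigma))$. Therefore
$$|\psi(s)-\psi(s')|\le2\operatorname{erf}\Big(\frac{\|s-s'\|}{2\sqrt2\,\sigma}\Big)\le\frac{\|s-s'\|}\sigma.\tag{5}$$

Put $u=\delta\langle g,\xi\rangle$. The two costs in the trial differ from $J^l(y)+u$ and $J^l(y)-u$ by at most $L\delta^2/2$ each. By (5) and the symmetry of $\xi$, the conditional mean of $U^l\xi$ is within $L\delta^2/\sigma$ of
$$V=\mathbb E\{\psi_0(u)\,\xi\},\qquad\psi_0(u)=\tfrac12\big(\psi(u,-u)-\psi(-u,u)\big).$$
Again by (5), $|\psi_0(u)|\le\operatorname{erf}(|u|/\sigma)$. For the honest vote,
$$\psi_0(u)=\mathbb E\operatorname{sign}(2u+\sqrt2\sigma Z)=\operatorname{erf}(u/\sigma),$$
so that $V=\Lambda(z)$. For an arbitrary vote, isotropy makes $V$ a multiple of $g$, and
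$$|\langle V,g\rangle|\le\mathbb E\{\operatorname{erf}(|u|/\sigma)\,|\langle g,\xi\rangle|\}=\langle\Lambda(z),g\rangle.$$
Thus $V$ lies on the segment $[-\Lambda(z),\Lambda(z)]=\{\Lambda(wz):|w|\le1\}$. So does the average of the vectors $V$ over the $m$ trials. We write this average as $\Lambda(wz)$, with $w=1$ for an honest agent.

Each coordinate of $U_t^l\xi_t$ lies in $[-1,1]$. By the Azuma–Hoeffding inequality, a coordinate of $S^l$ differs from the average of its conditional means by more than $\tau$ with probability at most $2\exp(-m\tau^2/2)$. Take $\tau=\zeta\delta/(6d^{3/2}\sigma)$ and a union bound over at most $d^2$ pairs of an agent and a coordinate. With probability at least $1-\beta$, for all $l$,
$$\|a^l-wg\|\le\frac{3d\sigma}\delta\,\|S^l-\Lambda(wz)\|\le\frac{3d\sigma}\delta\Big(\frac{L\delta^2}\sigma+\sqrt d\,\tau\Big)\le\zeta.\qquad\blacksquare$$

We call a poll *accurate* if this conclusion holds. A liar may still reverse her gradient by inverting her votes. However, her level sets then appear to bend the wrong way, and test (4) detects this.

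**Lemma 2.** *Let Assumptions 1 and 2 hold, and let all polls of an inner loop be accurate. For every $l\in C_i$ there is $w_l\in[0,1]$, equal to 1 if $l$ is honest, such that*
$$\|\hat g^l-w_l\,g^l(\mu)\|\le\eta.$$

*Proof.* We drop the index $l$. Since $\|g(y)-g(\mu)\|\le L\sqrt d(h+\delta)\le7\kappa\sqrt d\,\zeta$, it suffices to prove the bound $18\kappa\zeta$ with $g_0=g(y)$ in place of $g(\mu)$. When the second poll takes place, let $g_1=g(y_i+hv,y_{-i})$. Then
$$\|g_1-g_0\|\le6\kappa\zeta,\qquad\langle g_1-g_0,v\rangle\ge6\zeta.\tag{6}$$

Suppose that the agent is honest. If $\|a\|<17\kappa\zeta$, then $\|g_0\|\le18\kappa\zeta$, so the output $0$ is accurate enough. Otherwise (6) and $\langle a,v\rangle=0$ give $\|b-a\|\le6\kappa\zeta+2\zeta$ and $\langle b,v\rangle\ge6\zeta-2\zeta$. Hence (4) holds and $\hat g=a$.

Suppose now that she is a liar. If $\hat g=0$, take weight zero. Otherwise $\|a\|\ge17\kappa\zeta$ and (4) holds. Write
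$$a=wg_0+e_0,\qquad b=w'g_1+e_1,$$
where $|w|,|w'|\le1$ and $\|e_0\|,\|e_1\|\le\zeta$. It remains to exclude $w<0$. By (4) and (6),
$$|w'-w|\,\|g_0\|\le8\kappa\zeta+2\zeta+6\kappa\zeta\le16\kappa\zeta\le|w|\,\|g_0\|.$$
If $w<0$, this gives $2w\le w'\le0$. Moreover, $\langle a,v\rangle=0$ implies $|w\langle g_0,v\rangle|\le\zeta$. Consequently,
$$\langle b,v\rangle=w'\langle g_0,v\rangle+w'\langle g_1-g_0,v\rangle+\langle e_1,v\rangle\le2\zeta+0+\zeta,$$
which contradicts (4). ∎

**Remark 1.** The weights in Lemma 2 may change from stage to stage. A liar could use this freedom to keep the state moving, away from every equilibrium. Rule (1) prevents this.

### C. Main Result

**Theorem 1.** *Let Assumptions 1, 2 and 4 hold. For any strategies of the liars, the following statements hold together with probability at least $1-p$.*

*(a) No honest agent is expelled.*

*(b) The played actions converge to a point of $\mathcal E$. Without liars, they converge to $x^*$.*

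*(c) For every $\varepsilon\in(0,R]$, the number of rounds in which the played action is farther than $\varepsilon$ from $\mathcal E$ is at most*
$$M(\varepsilon)=K\Big(\frac1{\varepsilon^2}+\frac{\sigma^2}{\varepsilon^4}\Big)\ln\frac{2+\ln(R/\varepsilon)}p.\tag{7}$$

*The constant $K$ is polynomial in $N,L,G,R,1/\nu,1/\gamma$ and does not depend on $\sigma$.*

*Proof.* Each restart expels an agent, so each stage index occurs at most $N+1$ times. By Lemma 1, some poll is inaccurate with probability at most $(N+1)n(d+1)\sum_k\beta_k\le p$. Assume from now on that all polls are accurate.

*Step 1: the states settle.* For $l\in C_i$, put $T^l(x)=x_i-g^l(x)/L$. A gradient step of length $1/L$ on a $\nu$-strongly convex, $L$-smooth function is $(1-\nu/L)$-Lipschitz. With Assumption 2, this gives
$$\|T^l(x)-T^l(y)\|\le(1-\gamma)\|x-y\|_b.\tag{8}$$
Every completed stage satisfies
$$\|\mu(k+1)-\mu(k)\|_b\le r_k.\tag{9}$$
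For $k=0$ this follows from the choice of $R$. For $k\ge1$ it follows from (2), because the active sets are unchanged and no active agent satisfies (1).

For an honest agent and any stage $k\ge1$, Lemma 2, (8) and (9) give
$$\|z^l(k)-z^l(k-1)\|\le(1-\gamma)r_{k-1}+2\eta_{k-1}/L\le r_k.$$
This proves (a). After the last restart, (9) makes the states a Cauchy sequence. The played actions are within $\eta_k/L\le r_k$ of the states and have the same limit.

*Step 2: the states are close to $\mathcal E$.* Consider a completed stage $k$. Take the weights from Lemma 2, and give weight zero to expelled agents. Define
$$\Psi_i(x)=\mathcal P_{\Omega_i}\Big\{\frac1{|A_i|}\sum_{l\in A_i}\big[(1-w_l)x_i+w_lT^l(x)\big]\Big\}.$$
Each $A_i$ contains an agent of weight one. By (8), $\Psi$ is a contraction in $\|\cdot\|_b$ with factor $1-\gamma/d$. It is also a projected gradient step for the convex cluster costs of $\Gamma_w$. Its unique fixed point is therefore $x^w\in\mathcal E$.

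By Lemma 2, $\|\Psi(\mu(k))-\mu(k+1)\|_b\le\eta_k/L\le r_k$. Together with (9), this yields
$$\|\mu(k)-x^w\|_b\le\frac{2d}\gamma r_k,\qquad\|\mu(k+1)-x^w\|_b\le\frac{3d}\gamma r_k\le\frac{6d}\gamma r_{k+1}.$$
Hence every action played in a stage of index $k\ge1$, completed or not, is within $7dr_k/\gamma$ of $\mathcal E$ in the norm $\|\cdot\|_b$. For $k=0$ this is trivial. The set $\mathcal E$ is closed, since the weights range over a compact set and the equilibrium inequalities pass to limits. This proves (b).

*Step 3: counting rounds.* An action farther than $\varepsilon$ from $\mathcal E$ can be played only in a stage with $r_k>\gamma\varepsilon/(7d\sqrt n)$. By (3), that stage lasts
$$O\Big(nd\Big[1+d^3\Big(\frac{G^2}{\zeta_k^2}+\frac{d^2L^2\sigma^2}{\zeta_k^4}\Big)\ln\frac{N(k+1)}p\Big]\Big),\qquad\zeta_k=\frac{\nu\gamma\,r_k}{25R\sqrt d},$$
rounds. The relevant indices satisfy $k=O(\gamma^{-1}\ln(NR/(\gamma\varepsilon)))$, and each occurs at most $N+1$ times. Summing the geometric series gives (7). ∎

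We next replace Assumption 2 by strong monotonicity. Let $f_i$ be the number of liars in cluster $i$. Define $\mathcal E^\pm$ like $\mathcal E$, but with the liars' weights in $[-1,1]$. We change the algorithm in three places.

- Set $\rho=1-1/(8\kappa^2)$ and $\eta_k=\nu\rho^k/(4\sqrt n)$. Omit the curvature test, and use $\hat g^l=a^l$ with $\zeta=\eta_k/2$ and $h=0$.
- Replace (1) by $\|\hat g^l(k)-\hat g^l(k-1)\|>2Lr_{k-1}$.
- Replace (2) by $\mu_i(k+1)=\mathcal P_{\Omega_i}\{\mu_i(k)-\frac\alpha{n_i}\sum_{l\in A_i}\hat g^l(k)\}$, where $\alpha=\nu/L^2$.

**Theorem 2.** *Let Assumptions 1, 3 and 4 hold, and let $\theta=(\sum_if_i^2/n_i^2)^{1/2}\le1/(12\kappa)$. Then the modified algorithm satisfies (a)–(c) with $\mathcal E^\pm$ in place of $\mathcal E$, and with $K$ polynomial in $N,L,G,R,1/\nu$.*

*Proof.* Assume again that all polls are accurate. Since $\zeta+L\sqrt d\,\delta\le\eta_k$, the conclusion of Lemma 2 holds with weights in $[-1,1]$.

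We prove (9) in the Euclidean norm by induction, the case $k=0$ being clear. If it holds for $k-1$, the estimate of an honest agent changes by at most $Lr_{k-1}+2\eta_{k-1}\le2Lr_{k-1}$, so she is not expelled. Write the update as $\mu(k+1)=\mathcal P_\Omega\{\mu(k)-\alpha F(\mu(k))-\alpha D(k)\}$, where
$$D_i(k)=\frac1{n_i}\sum_{l\in C_i}\big[\mathbf 1_{l\in A_i}\,\hat g^l(k)-g^l(\mu(k))\big].$$
In a completed stage, an honest summand changes by at most $2\eta_{k-1}$, and a liar's by at most $3Lr_{k-1}$. Thus
$$\|D(k)-D(k-1)\|\le2\sqrt n\,\eta_{k-1}+3L\theta r_{k-1}\le\tfrac38\nu r_{k-1}.$$
The map $x\mapsto x-\alpha F(x)$ has Lipschitz constant $\sqrt{1-\kappa^{-2}}\le1-1/(2\kappa^2)$. It follows that $\|\mu(k+1)-\mu(k)\|\le\rho r_{k-1}=r_k$.

The pseudo-gradient $F^w$ of $\Gamma_w$ differs from $F$ by a map with Lipschitz constant $2L\theta\le\nu/6$. So $F^w$ is strongly monotone, and the cluster costs of $\Gamma_w$ are convex in their own actions. The map $\Psi(x)=\mathcal P_\Omega\{x-\alpha F^w(x)\}$ is a contraction with factor $1-1/(3\kappa^2)$ and fixed point $x^w$. Also $\|\Psi(\mu(k))-\mu(k+1)\|\le\alpha\sqrt n\,\eta_k\le r_k$. Steps 2 and 3 now apply with $3\kappa^2$ in place of $d/\gamma$. ∎

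These descriptions of the limit settle the incentives.

**Corollary 1.** *Let $\tilde x=x^w$ be the limit in Theorem 1 or 2. Obtain $x^\circ$ from $\tilde x$ by replacing block $i$ with the true best response of cluster $i$, so that $x^\circ=x^*$ if $n=1$.*

*(i) If $\tilde x\ne x^\circ$, some liar in cluster $i$ has a strictly higher cost at $\tilde x$ than at $x^\circ$.*

*(ii) In Theorem 1, if cluster $i$ has only one liar, the total cost of its other members is no higher at $\tilde x$ than at $x^\circ$.*

*(iii) In Theorem 1, let $n=1$ and $p=1/T$. No unilateral deviation from honest voting lowers an agent's expected average cost over $T$ rounds by more than $O(\varepsilon_T)$, where*
$$\varepsilon_T=(\ln T/T)^{1/2}+(\sigma^2\ln T/T)^{1/4}.$$

*Proof.* Let $\Delta_l=J^l(\tilde x)-J^l(x^\circ)$. Optimality of $\tilde x_i$ in $\Gamma_w$ gives $\sum_{l\in C_i}w_l\Delta_l\le0$. Strong convexity of $J_i$ in $x_i$ then gives
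$$\sum_{l\in C_i}(1-w_l)\Delta_l\ \ge\ \sum_{l\in C_i}\Delta_l\ \ge\ \frac{n_i\nu}2\|\tilde x_i-x_i^\circ\|^2.$$
The coefficients $1-w_l$ are nonnegative and vanish for honest agents, which proves (i). A single liar $l$ therefore has $\Delta_l\ge0$, and $\sum_{j\ne l}\Delta_j\le-w_l\Delta_l\le0$. This proves (ii).

For (iii), the same argument shows that the deviator's cost is at least $J^l(x^*)$ on all of $\mathcal E$. With probability at least $1-1/T$, the distances from the first $T$ actions to $\mathcal E$ sum to at most
$$\int_0^R\min\{T,M(\varepsilon)\}\,d\varepsilon=O(T\varepsilon_T).$$
Since $J^l$ is $G$-Lipschitz, her expected average cost is at least $J^l(x^*)-O(\varepsilon_T)$. Under honest voting $\mathcal E=\{x^*\}$, and that cost is at most $J^l(x^*)+O(\varepsilon_T)$. ∎

In [15], each agent knows her own perturbation. The next statement shows that this knowledge gives her additional power only through her own action.

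**Proposition 1.** *In the setting of Theorem 1, let all $n_i\ge3$, and let each liar $l$ also see the coordinate $\xi^l$ before voting. A modification of the algorithm converges with probability at least $1-p$. At its limit, the actions of the honest members of each cluster jointly minimize $\sum_{l\in C_i}w_lJ^l$, all other actions being fixed. Here $w\in[0,1]^N$, and honest agents have weight one.*

*Proof.* Use the linear estimate $a^l=\frac{\sqrt\pi\,n_i\sigma}{2\delta}S^l$. Since $\Lambda(z)=\frac{2z}{\sqrt\pi\,n_i}+O(\|z\|^3)$, Lemma 1 still holds for honest agents once $\delta$ is small enough and $m$ is large enough.

For a liar, let a bar denote deletion of coordinate $l$. Given $\xi^l$, the vector $\bar\xi$ is isotropic. Repeat the proof of Lemma 1 conditionally on $\xi^l$, absorbing the known shift of the readings into $\psi$ and taking $u=\delta\langle\bar g,\bar\xi\rangle$. The relations $|\psi_0(u)|\le2|u|/(\sqrt\pi\sigma)$ and $\mathbb E\{u\bar\xi\}=\delta\bar g/n_i$ give $\|\bar a^l-w\bar g\|\le\zeta$ with $|w|\le1$.

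Apply the curvature test to the barred vectors of every agent, with $v^l=0$, and leave coordinate $l$ of $a^l$ unchanged. The proof of Lemma 2 then applies to the full vectors of honest agents and to the barred vectors of liars. Step 1 of Theorem 1 uses only the former, so the states converge. The update of an honest agent's coordinate involves only barred entries of the liars. Passing to the limit in these updates, along a subsequence on which the weights converge, gives the first-order conditions of the stated convex problem. ∎

## IV. Lower Bounds

In this section, a *procedure* is any rule by which a center selects actions from the agents' messages, together with prescribed reporting rules. Messages are unrestricted, and there are no payments.

Let $\mathcal G$ be the class of games satisfying Assumptions 1 and 2 with $n=1$, $N=2$, $\Omega=[-1,1]^2$, $\nu=1$, $L=3$ and $G=5$. With $e=(1,0)$ and $c\in[1,2]$, it contains the games
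$$\Gamma^c:\qquad J^1=\tfrac c2\|x-e\|^2,\quad J^2=\tfrac12\|x+e\|^2,\quad x^*=\tfrac{c-1}{c+1}\,e.$$

**Theorem 3.** *Let $\sigma>0$ and $\varepsilon\le1/9$. Suppose that, for every game in $\mathcal G$ and every behavior of at most one liar, a procedure plays at most $M$ rounds farther than $\varepsilon$ from $\mathcal E$, with probability at least $3/4$. Then*
$$2M+1\ge\max\Big\{\frac1{162\,\varepsilon^2},\ \frac{\sigma^2}{648\,\varepsilon^4}\Big\}.$$

*Proof.* Consider two scenarios whose sets $\mathcal E$ are more than $2\varepsilon$ apart. A majority vote over the first $2M+1$ actions identifies the scenario with probability at least $3/4$. By Pinsker's inequality, the Kullback–Leibler divergence between the two laws of these actions is at least $1/2$. By the chain rule, it is at most $2M+1$ times the largest divergence between the inputs of the reporting rules in one round.

For the first bound, let $c=1+9\varepsilon$. One scenario is $\Gamma^c$ with honest agents, where the equilibrium has $x^1\ge3\varepsilon$. The other is $\Gamma^1$, where agent 1 multiplies her readings by $c$ before applying the prescribed rule. There, $\mathcal E\subset\{x^1\le0\}$. The only difference is that her input has variance $c^2\sigma^2$ rather than $\sigma^2$. The divergence per round is $\frac12(c^2-1-2\ln c)\le(c-1)^2=81\varepsilon^2$.

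The second bound is a standard two-point argument (cf. [3]). Let both agents be honest, with the common cost $\|x\|^2\pm h^2\sin(x^1/h)$, where $h=3\varepsilon$. The minimizers are $\mp th\,e$, where $2t=\cos t$, so $t>1/3$. The divergence per round is at most $4h^4/\sigma^2=324\varepsilon^4/\sigma^2$. ∎

Thus (7) is optimal in $\varepsilon$ and $\sigma$, up to its iterated logarithm. We now turn to the model itself. Call a procedure *consistent* on a class if, for each game in it, honest play converges to $x^*$ with probability at least $1-p$.

**Theorem 4.** *(i) Let a procedure be consistent on $\mathcal G$. Suppose that $\sigma=0$, or that agent 1 secretly has a reading with noise level $\sigma'<\sigma$, or that she sees her own action. Then in $\Gamma^1$ she can force, with probability at least $1-p$, a limit that is strictly better for her and strictly worse for agent 2.*

*(ii) Let a procedure be consistent on a class containing $\Gamma_w$, where $w\in[-1,1]^N$ and honest agents have weight one. Then the liars can force the limit $x^w$ with probability at least $1-p$.*

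*Proof.* (i) In the first two cases, she multiplies her best reading by some $c\in(1,2]$ that keeps its noise level at most $\sigma$. She then adds Gaussian noise to bring the level to exactly $\sigma$. This reproduces honest play in $\Gamma^c$. In the third case, she subtracts $x^1$ from each reading. This reproduces a game in $\mathcal G$ with equilibrium $e/2$. Each of these limits lies strictly between $x^*=0$ and $e$.

(ii) Each liar replaces her reading $o$ by $w_lo+\sigma\sqrt{1-w_l^2}\,Z'$, with an independent standard normal $Z'$. This reproduces honest play in $\Gamma_w$. ∎

**Remark 2.** For $n\ge2$, Corollary 1 holds the rivals' limiting actions fixed, and this cannot be avoided. Take two clusters of two agents on $[-1,1]^4$, with
$$J^1=\|x_1-e\|^2+12\langle e,x_2\rangle,\quad J^2=\|x_1+e\|^2,\quad J^3=J^4=\|x_2-x_1/4\|^2.$$
Assumption 2 holds with $\nu=1$ and $\lambda=1/2$, also after halving $J^1$. By Theorem 4(ii), agent 1 can impose $w_1=1/2$ on any consistent procedure. This moves the equilibrium from $0$ to $(-e/3,-e/12)$. Through the rivals' reaction, her cost falls from $1$ to $7/9$.

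## V. Conclusion

Private exploration and noisy readings limit what a false cost report can achieve. For strongly convex local costs and weakly coupled clusters, a liar can only reduce her own weight, and no consistent procedure can deny her that option. The resulting algorithm needs neither payments nor an honest majority. Its dependence on accuracy and noise is optimal up to an iterated logarithm.

The analysis relies on trusted controllers and a known Gaussian noise law. It does not cover liars who pool their current readings before voting. Relaxing these conditions and finding the optimal dependence on the number of agents remain open.
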